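# Contrastive Audits: Optimal Certificates for Posterior Sampling in Well-Specified Sequential Bayesian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce the *contrastive audit*, a procedure that certifies the posterior samplers used in sequential Bayesian design with no assumption on mixing, dimension or likelihood bounds. Two conditions are needed. The parameter and the data must come from the model. The sampler must return importance weights and admit a reverse run, as tempered Sequential Monte Carlo (SMC) does with multinomial resampling, reversible kernels and frozen tuning.

Before each experiment, the audit simulates $L$ outcomes from the current approximate posterior, tests the sampler on each, and halts if a test fails. We prove that the probability of ever reporting a posterior with total variation error at least $\varepsilon$ is at most $1/(1+\varepsilon L)$, for every adaptive design rule and any number of experiments. This value is exactly minimax among procedures that make $L$ simulator calls per experiment, have a model-independent budget of likelihood evaluations, and never halt on uninformative models. For $L=0$ it equals one, so under such budgets no diagnostic based only on likelihood evaluations has a worst-case guarantee. We also bound the probability of halting, and the cost of a self-tuning variant, in terms of the sampler's accuracy given the history actually observed.

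## 1 Introduction

In sequential Bayesian optimal experimental design (BOED), each experiment is selected using the posterior left by the earlier ones. That posterior is rarely available exactly. If its approximation loses a mode, later designs are optimized for the wrong belief, and nothing in the output need reveal it.

Iollo et al. (2024) observed that good designs make this danger worse. Maximizing the expected information gain (EIG) pushes successive posteriors apart, which is the hard case for particle methods. Their procedure, PASOA, responds with tempering, and their experiments suggest that posterior accuracy matters more than planning ahead. Their theory gives consistency as the number of particles grows, with constants that increase at least geometrically in the number of experiments. It leaves open a question that arises in every application: *with the particles and kernels at hand, is the posterior for the data collected so far correct?*

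For a single arbitrary target this cannot be decided efficiently, because a narrow mode may hide wherever the sampler has not looked. Exact posterior draws would settle it, but those are what we lack.

Sequential design offers a way around this circle. At the start, exact draws are available from the prior. Later, a draw from the current posterior, together with an outcome simulated from it, is a draw from the *next* posterior for that outcome. The sampler can therefore be tested one step ahead. A region about to be lost is still being sampled when the test is made. If the region is too light to be sampled, it is unlikely to become heavy, because posterior probabilities are martingales.

We turn this observation into an algorithm. For well-specified models, and samplers with weights and reverse runs, we prove three results.

1. **Validity.** With $L$ contrastive samples per experiment, all reported posteriors are simultaneously within $\varepsilon$ of the truth, except with probability $1/(1+\varepsilon L)$. There is no dependence on the horizon or on the design rule.
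2. **Optimality.** In the oracle model of Section 6, no procedure with the same number of simulator calls improves this bound, even by a constant factor.
3. **Cost.** The audit rarely refuses a sampler whose evidence estimates are sufficiently accurate given the observed history. A doubling rule finds a sufficient number of runs without knowing any mixing time.

## 2 Related work

Finite-sample bounds for SMC samplers (Del Moral et al., 2006) rely on mixing times, spectral gaps, mode weights or divergence bounds (Paulin et al., 2019; Marion et al., 2023; Le Fay et al., 2026; Golowich et al., 2026). These are usually unknown to the user. Single-run variance estimates are justified asymptotically (Lee & Whiteley, 2018).

The limits of diagnostics are well documented (Bhatnagar et al., 2011; Chatterjee & Diaconis, 2018; Brown, 2026). Among recent certificates, the anytime bound of Matsui Smola (2026) needs a target reference with known error. The witnesses of Mirsohi et al. (2026) can prove that a run failed, but not that it succeeded.

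The closest work is bidirectional Monte Carlo (Grosse et al., 2015, 2016) and its extensions (Cusumano-Towner & Mansinghka, 2016, 2017; Domke, 2021), from which we take the reverse run. These methods need a trusted posterior draw, so their guarantees concern simulated data or assume a gold-standard sampler. Posterior simulation-based calibration (Säilynoja et al., 2025) simulates new data from the approximate posterior, as we do. It checks a necessary condition only. Section 7 gives examples that separate the audit from both approaches.

Other ingredients are also borrowed:

- The contrastive viewpoint is that of Foster et al. (2020).
- Our plain test is the acceptance step of particle independent Metropolis–Hastings (Andrieu et al., 2010).
- Rejection sampling with a clipped ratio is classical (Tierney, 1994; Block & Polyanskiy, 2023), and Golowich et al. (2026) apply it to SMC.
- Filtering theory knows that Bayes updates do not amplify errors on average (Clark et al., 1999).

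Our contribution is the sequential audit, the proof that it needs no trusted sampler beyond the prior, and the matching lower bound.

## 3 Sequential Bayesian Optimal Experimental Design

All spaces are standard Borel. The prior is $p(d\theta)$, and the likelihood $p(y\mid\theta,\xi)$ can be evaluated and simulated. After $k$ experiments, set

$$\gamma_k(d\theta)=p(d\theta)\prod_{i=1}^k p(y_i\mid\theta,\xi_i),\qquad Z_k=\gamma_k(\Theta),\qquad \pi_k=\gamma_k/Z_k .$$

We write $\mu(\phi)=\int\phi\,d\mu$ and $\|\mu-\nu\|=\sup_S|\mu(S)-\nu(S)|$.

**Expected information gain.** Let $I(\mu,\xi)$ be the mutual information between $\theta\sim\mu$ and $y\sim p(\cdot\mid\theta,\xi)$. The greedy rule takes $\xi_{k+1}$ to maximize $I(\pi_k,\cdot)$. Our results also allow learned policies and human decisions.

**Assumptions.** Let $\omega$ collect the experimenter's random numbers.

**(A1)** The true parameter $\theta^*$ has law $p$ and is independent of $\omega$. Given $\theta^*$, $\omega$ and $y_1,\dots,y_{k-1}$, the observation $y_k$ has density $p(\cdot\mid\theta^*,\xi_k)$.

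**(A2)** Every choice made before $y_k$ is revealed, including $\xi_k$, is a measurable function of $y_1,\dots,y_{k-1}$ and of the random numbers drawn so far.

By Bayes' formula, $\theta^*$ then has conditional law $\pi_k$ given everything known at any moment between observations $k$ and $k+1$.

## 4 Tempered Sequential Monte Carlo with reverse runs

**Tested samplers.** A *tested sampler* for a distribution $\pi$ has two parts. The first is a routine that draws from some law $q$. The second is a randomized test that can be applied to any $\theta$ and passes with probability $a(\theta)$. We require

$$\|q-\pi\|\le u:=1-\pi(a), \tag{1}$$

and call $u$ the *loss*. It is the probability that an exact draw from $\pi$ would fail the test. The inequality of measures $a\pi\le q$ implies (1).

Condition (1) does not assume that $q$ is accurate. A poor sampler simply has a large, unknown loss. We now show that (1) holds by construction for a broad class of methods.

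**Weighted samplers.** Let $\gamma=Z\pi$ with $0<Z<\infty$. A *weighted sampler* has a forward run, returning a pair $(\theta,W)\sim F$ with $W\ge0$, and a reverse run, which takes $\theta$ and returns $\widetilde W\sim\widetilde F(\theta,\cdot)$. They must satisfy

$$w\,F(d\theta,dw)=\gamma(d\theta)\,\widetilde F(\theta,dw)\quad\text{on }\Theta\times[0,\infty). \tag{2}$$

In particular $\mathbb EW=Z$, and $\widetilde W>0$ almost surely when $\theta\sim\pi$. This is the interface of Cusumano-Towner & Mansinghka (2016).

A proposal $q$ with a computable density and $\pi\ll q$ qualifies, with both weights equal to $d\gamma/dq$. This covers variational approximations and normalizing flows with full support.

**Tempered SMC.** Write $\gamma=G_1\cdots G_T\,p$, where each $G_t$ is a power of one likelihood factor. Let $M_t$ be a Markov kernel that is reversible for $G_1\cdots G_t\,p$.

The forward run draws $N$ particles from the prior. For $t<T$ it weights them by $G_t$, resamples multinomially, and moves them with $M_t$. It then selects one particle with probability proportional to $G_T$. The weight $W$ is the product of the $T$ average potentials.

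The reverse run starts at $z_{T-1}=\theta$ and draws $z_{t-1}\sim M_t(z_t,\cdot)$ for $t=T-1,\dots,1$. It runs SMC with this line of descent held fixed and returns the same product.

Identity (2) is known for this pair, and Appendix A.1 recalls the proof. The kernels need not be irreducible. Temperatures and kernels may be chosen by any adaptive pilot run, such as that of PASOA, provided they are then frozen.

**Proposition 1 (Tests from weights).** *Every weighted sampler yields two kinds of tested sampler.*

*(a) Plain. Let $q$ be the law of the forward output. To test $\theta$, obtain $\widetilde W$ from a reverse run and $W$ from an independent forward run, and pass with probability $\min(1,W/\widetilde W)$. Then (1) holds and*

$$\tfrac12\,\mathbb E|W/Z-1|\le u\le\mathbb E|W/Z-1| .$$

*(b) Clipped, of order $m$. Draw once the sum $B$ of $m$ independent forward weights. To sample, repeat forward runs until one is accepted, each with probability $\min(1,W/B)$. To test $\theta$, pass with probability $\min(1,B/\widetilde W)$. Given $B>0$, condition (1) holds, with*

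$$q=\frac{a\pi}{1-u},\qquad Z(1-u)=\mathbb E[\min(W,B)\mid B],$$

*and one draw takes $B/(Z(1-u))$ forward runs on average. If $B=0$, take $a=0$ and $q=p$. The mean loss is nonincreasing in $m$, and*

$$\mathbb Eu\le\min\left\{\mathbb E\Big|\frac{B}{mZ}-1\Big|,\ \frac{5\,\mathbb EW^2}{mZ^2}\right\}. \tag{3}$$

The plain version certifies the sampler as it stands. The clipped version also corrects it, and tolerates noisy weights.

## 5 The contrastive audit

A *plan* for step $k$ consists of a design $\xi$ and a randomized rule. For almost every possible outcome $y$, the rule builds a tested sampler for the posterior that would follow from observing $y$ at $\xi$. Pilot runs and the drawing of $B$ are part of the rule. A test that is undefined counts as failed.

**Algorithm 1: Contrastive audit with $L$ samples and at most $R$ refusals**

1. Set $q_0=p$, with a test that always passes. Set $k=1$ and $r=0$.
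2. While $r<R$:
   1. Choose a plan, using anything known so far.
   2. Independently for $\ell=1,\dots,L$, draw $\theta_\ell\sim q_{k-1}$ and $y'_\ell\sim p(\cdot\mid\theta_\ell,\xi)$. Build the tested sampler for $y'_\ell$ and apply its test to $\theta_\ell$.
   3. If some test fails, refuse the plan and increase $r$ by one.
   4. Otherwise, observe $y_k$ at $\xi_k=\xi$. Build its tested sampler by the same rule, with fresh random numbers. Report its law $q_k$ and increase $k$ by one.

We write $u_k$ for the loss of the $k$th reported sampler. The basic audit has $R=1$. For larger $R$, the experimenter may answer a refusal with more particles, another kernel, or a less ambitious design. No real experiment is spent on a refused plan.

The audit can also be run on data already collected under an unknown design rule satisfying (A2). The data are replayed in order, and the plan for step $k$ must not use anything recorded after $\xi_k$.

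**Link with the contrastive bound.** Suppose the weighted sampler proposes from $\pi_{k-1}$, so that weights are proportional to the new likelihood. The integrand of the contrastive EIG bound optimized by PASOA, with $m$ contrastive terms, is then

$$\log\frac{(m+1)\widetilde W}{\widetilde W+B}.$$

The clipped test can fail only if this quantity is within $\log 2$ of its ceiling $\log(m+1)$. The audit thus looks for saturation of the contrastive bound, with the sampler's weights in place of likelihoods.

## 6 Finite-sample properties

All proofs are in the Appendix. Probabilities are over the parameter, the data and the algorithm.

### Validity

**Theorem 1 (Certificate for all times).** *Assume (A1) and (A2). For all integers $L,R\ge1$, every $\varepsilon\in(0,1]$ and every way of choosing plans,*

$$\mathbb P\big(u_k\ge\varepsilon\text{ for some reported }k\big)\le\frac{R}{1+\varepsilon L}. \tag{4}$$

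*Outside this event, $\|q_k-\pi_k\|<\varepsilon$ for every reported $k$. Moreover, at any almost surely finite stopping time, the latest sampler has expected loss at most $R/L$.*

The draws used by the audit are themselves approximate, so one might expect errors to compound. However, replacing $\pi_{k-1}$ by $q_{k-1}$ changes the failure probability of a test by at most $u_{k-1}$. Any larger expected loss must show up as failed tests. The proof makes this precise: $L$ times the current loss, minus the number of refusals, is a supermartingale.

The certificate passes to the other quantities used in BOED. Let $H$ be the binary entropy function.

**Corollary 1 (Evidence and designs).** *Let $\varepsilon\le1/2$. Outside the event in (4), the following hold for every reported $k$.*

*(a) For a plain sampler, a fresh run satisfies $\mathbb E|W/Z_k-1|\le2\varepsilon$, given everything observed. For a clipped sampler, $z\le Z_k\le z/(1-\varepsilon)$, where $z$ is the conditional mean of the bounded variable $\min(W,B)$.*

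*(b) Suppose $C=\sup_{\mu,\xi}I(\mu,\xi)$ is finite. A design that maximizes $I(q_k,\cdot)$ within $\tau$ maximizes the true EIG $I(\pi_k,\cdot)$ within $\tau+2\varepsilon C+2H(\varepsilon)$.*

Part (a) bounds the evidence of the observed data from above as well as from below. Part (b) controls the design error due to inference. The optimization error $\tau$ is a separate matter.

### Optimality

To compare the audit with other methods, define a *monitor with budget $L$* as a randomized algorithm with the following access.

- It knows the spaces and the prior, and receives $y_1,y_2,\dots$ in turn.
- It may evaluate the likelihood at points of its choice and call the simulator at parameters of its choice.
- At step $k$ it either halts for good or reports a sampling routine, whose output law is $q_k$.
- By the end of step $k$ it has made at most $Lk$ simulator calls and $Q_k$ likelihood evaluations. The reported routine makes at most $Q_k$ likelihood evaluations and no simulator call.

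The finite numbers $Q_k$ are arbitrary, but may not depend on the model or its size. A model is *uninformative* if its likelihood does not depend on $\theta$. A useful monitor should at least keep running on such models, where the posterior is the prior.

**Theorem 2 (Exact lower bound).** *Let $L\ge0$ be an integer and $\varepsilon\in(0,1)$. Suppose a monitor with budget $L$ halts with probability at most $\beta$ on every finite uninformative model. Then, over finite models with a single design and data generated as in (A1),*

$$\sup_{\text{models}}\ \mathbb P\big(\|q_k-\pi_k\|>\varepsilon\text{ for some reported }k\big)\ge\frac1{1+\varepsilon L}-\beta .$$

Algorithm 1 with $R=1$, using plain tempered SMC with a preset limit on its work, is such a monitor. On an uninformative model all its weights equal $Z$, so it never halts. For $\beta=0$ the minimax probability of an undetected error is therefore exactly

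$$\frac1{1+\varepsilon L}.$$

The case $L=0$ covers effective sample sizes, variance estimates and comparisons between runs, under any preset budget. Each is misled with probability arbitrarily close to one on some well-specified model, unless it raises false alarms on uninformative ones. The hard models have large parameter and outcome spaces, in which one observation can be very informative.

### Acceptance and cost

Let $\eta$ be the expected loss that a plan would produce if carried out, given everything known when it is audited. This expectation averages over the next outcome and the rule's randomness only. Proposition 1 bounds it by the expected relative error of the evidence estimate.

For the *doubling rule*, fix at the start of each step a design and a way of building a weighted sampler for each outcome. Use clipped samplers of order $m=2^r$, where $r$ is the number of refusals so far. Let $\eta_k(m)$ be the value of $\eta$ at step $k$ for order $m$. For $\delta\in(0,1)$, define

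$$m_k^*=\min\Big\{m\ge1:\ \eta_k(m)\le\frac{\delta}{4Lk^2}\Big\}.$$

This number is finite by (3), the law of large numbers and dominated convergence. It depends on the observed history and is unknown to the algorithm.

**Theorem 3 (Acceptance and self-tuning).** *Assume (A1) and (A2).*

*(a) A plan at step $k$ is refused with conditional probability at most $L(\eta+u_{k-1})$. If $q_{k-1}$ is the prior, or is clipped with $u_{k-1}<1$, this probability is also at most $L\eta/(1-u_{k-1})$.*

*(b) Use the doubling rule with $\varepsilon\le1/2$ and $L\ge R/(\varepsilon\delta)$. With probability at least $1-2\delta$, the following hold simultaneously at every step $k$ that is reached:*

- *every reported loss is less than $\varepsilon$;*
- *every order used so far is less than $2\max_{j\le k}m_j^*$;*
- *the algorithm does not halt at step $k$ unless $m_k^*>2^{R-1}$.*

An audit of order $m$ uses $L$ simulator calls, $L$ pilot runs, $L$ reverse runs, $Lm$ forward runs and $L$ draws from $q_{k-1}$. Since $\mathbb EB=mZ$, a draw from a clipped sampler of order $m$ has expected cost at most $2m$ forward runs, counted on the event that its loss is at most $1/2$.

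If $s_k$ is the conditional mean of $W^2/Z_k^2$, then (3) gives

$$m_k^*\le\lceil20Lk^2s_k/\delta\rceil .$$

Whenever the sampler happens to have polynomial relative variance given the history, polynomial orders therefore suffice. The user does not have to prove this beforehand, and Theorem 1 remains valid if it is false.

## 7 Examples

**Source location.** Iollo et al. (2024) use $200$ contrastive samples in this benchmark. An audit with $L=200$ and $R=1$ reports an error of $0.1$ or more with probability at most $1/21$, however many experiments are made. With their constants, the log signal lies in an interval of length less than $12.3$ and the noise variance is $1/4$. The Gaussian channel bound gives $C\le\frac12\log(1+12.3^2)<2.6$, so Corollary 1(b) applies.

**Simulating from the prior at the recorded designs.** Let $\theta=(s,t)$ be uniform on $\{1,\dots,n\}^2$. The first experiment returns $s$. The second, with design $\xi$, returns $t$ if $\xi=s$ and a blank otherwise. Its EIG-optimal design is $\xi=y_1$.

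Consider the sampler that sets $s=y_1$ and draws $t$ from the prior. Its error on the real data is $1-1/n$. Yet a data set simulated from the prior at the recorded design contains a blank with probability $1-1/n$, and on such data the sampler is exact. So $L$ simulated data sets reveal nothing with probability at least $1-L/n$. In the audit, each plain test passes with probability only $1/n$.

**Simulating whole campaigns.** If the design rule is a known program, it can be rerun on simulated data, which repairs the previous defect. The verdict then concerns other data sets. Modify the example so that the second experiment is always blank when $s$ is even. Half of the simulated campaigns have odd $s$, so they discredit the sampler whatever was observed. The audit accepts with probability one when the observed $s$ is even, and the sampler is then exact.

**Checking only at the end.** A sampler that returns the posterior conditioned on a fixed set $S$ is exact for a restricted prior. It is self-consistent under further updates, so it passes posterior simulation-based calibration however small $\pi_k(S)$ is. A one-step check can see a lost region only when it is about to be lost. This is why the audit is made before every experiment.

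## 8 Conclusion

In well-specified sequential design, the accuracy of a weighted sampler can be certified along the observed data without any analysis of mixing. In the oracle model considered here, the worst-case trade-off between simulator calls and undetected errors is exactly $1/(1+\varepsilon L)$.

The result has four limitations.

- The probability averages over the prior and the data. It says nothing about an arbitrary fixed data set or a misspecified likelihood. If $\theta^*$ is drawn from a law at most $\kappa$ times the prior, (4) holds with an extra factor $\kappa$.
- The certified objects are fresh runs with frozen tuning. The adaptive PASOA cloud can be compared with them, but is not certified directly.
- Each audit reruns SMC over the whole history, which costs much more than one PASOA step. We have not measured this overhead numerically.
- A plan can be refused because of difficult outcomes that would not have occurred.

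## Appendix A. Proofs of main and intermediate results

### A.1 Tempered SMC satisfies (2)

Let $x_t^1,\dots,x_t^N$ be generation $t$, for $0\le t<T$. Put $\bar G_t=N^{-1}\sum_iG_t(x_{t-1}^i)$, so that $W=\prod_{t=1}^T\bar G_t$. If some $\bar G_t$ vanishes, the run returns $W=0$ and an arbitrary point.

On $\{W>0\}$, let $z_0,\dots,z_{T-1}$ be the line of descent of the output. The $T$ selections along this line have probabilities $G_t(z_{t-1})/(N\bar G_t)$. Multiplying the law of the whole run by $W$ cancels the factors $\bar G_t$. For each of the $N^T$ choices of indices of the line, what remains is

$$N^{-T}\,p(dz_0)\Big[\prod_{t=1}^{T-1}G_t(z_{t-1})M_t(z_{t-1},dz_t)\Big]G_T(z_{T-1}),$$

times the law of the other particles and ancestors, generated as usual with the line held fixed. Applying reversibility for $t=1,\dots,T-1$ in turn transforms the display into

$$N^{-T}\,\gamma(dz_{T-1})\prod_{t=1}^{T-1}M_t(z_t,dz_{t-1}).$$

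The resulting measure is $\gamma(d\theta)$ times the law of the reverse run, with the line placed at uniformly chosen indices. Taking the marginal of the output and the weight gives (2). ∎

### A.2 Proof of Proposition 1

For $b>0$ let $a_b(\theta)=\int\min(1,b/w)\,\widetilde F(\theta,dw)$, and let $a_0=0$. For bounded $\phi$, identity (2) gives

$$\mathbb E[\min(W,b)\,\phi(\theta)]=Z\,\pi(a_b\phi). \tag{5}$$

**Clipped sampler.** Condition on $B=b>0$. A run is accepted with probability $\min(W,b)/b$. By (5), the overall acceptance probability is $Z\pi(a_b)/b$, and the accepted point has law $a_b\pi/\pi(a_b)\ge a_b\pi$. This proves (1), the two identities and the cost. The loss is nonincreasing in $b$, so its mean is nonincreasing in $m$.

Let $B'=\sum_{i=1}^mW_i'$ be an independent copy of $B$, and put $X=B/(mZ)$ and $X'=B'/(mZ)$. Since $\sum_i\min(W_i',B)\ge\min(B',B)$,

$$1-\mathbb Eu\ge\mathbb E\min(X,X')\ge1-2\,\mathbb E(1-X)_+=1-\mathbb E|X-1| .$$

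The last equality uses $\mathbb EX=1$. This is the first bound in (3).

For the second, let $s=\mathbb EW^2/Z^2$. Chebyshev's inequality gives $\mathbb P(B<mZ/2)\le4s/m$. When $B\ge mZ/2$, the inequality $(w-b)_+\le w^2/(4b)$ gives

$$u=\frac{\mathbb E[(W-B)_+\mid B]}{Z}\le\frac{s}{2m}.$$

Adding the two contributions proves the bound.

**Plain sampler.** Dividing (2) by $w$ on $\{w>0\}$ shows that

$$q(d\theta)\ge\mathbb E[Z/\widetilde W\mid\theta]\,\pi(d\theta).$$

By independence, $a(\theta)\le\mathbb E[W/\widetilde W\mid\theta]=\mathbb E[Z/\widetilde W\mid\theta]$. Hence $a\pi\le q$, and (1) holds.

Since $a=\mathbb E\,a_W$, the loss equals the mean loss of the clipped sampler of order one. This gives the upper bound. For the lower bound, let $W'$ be an independent copy of $W$. By (5) and Jensen's inequality,

$$1-u=\frac{\mathbb E\min(W,W')}{Z}\le\frac{\mathbb E\min(W,Z)}{Z}=1-\tfrac12\,\mathbb E|W/Z-1| .\qquad∎$$

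### A.3 Validity of the audit

**Lemma 1 (One round).** *Condition on everything known when an audit starts, including the plan. Let $\pi$ be the current posterior and $(q,a)$ its tested sampler, with loss $u$. Let $h$ be the probability that one contrastive test fails. Then:*

*(i) the plan is accepted with probability $(1-h)^L$;*

*(ii) given acceptance, the new loss has mean $\eta$;*

*(iii) $|\eta-h|\le u$, and $h\le\eta/(1-u)$ if $q=a\pi/(1-u)$.*

**Proof.** Let $f(\theta)\in[0,1]$ be the probability of failure when we draw $y\sim p(\cdot\mid\theta,\xi)$, build the plan's tested sampler for $y$, and apply its test to $\theta$. The $L$ tests are independent and each fails with probability $h=q(f)$. This gives (i).

Suppose the experiment is carried out, producing a new posterior $\pi'$ and a new pass probability $a'$. Given everything then known, $\theta^*$ has law $\pi'$. The new loss $1-\pi'(a')$ is therefore the conditional mean of $1-a'(\theta^*)$. Before the experiment $\theta^*$ has law $\pi$, so the tower property gives

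$$\eta=\mathbb E[1-a'(\theta^*)]=\pi(f).$$

The audit uses fresh random numbers. Its result is thus conditionally independent of $\theta^*$, of the real outcome and of the real construction. This gives (ii).

Finally, $|\pi(f)-q(f)|\le\|\pi-q\|\le u$ by (1). If $q=a\pi/(1-u)$, then $q(f)\le\pi(f)/(1-u)$. ∎

**Proof of Theorem 1.** Index time by rounds, whether accepted or refused. With $u$ the current loss and $r$ the number of refusals, put

$$V=Lu+R-r,$$

and keep $V$ constant after the algorithm stops. Then $V\ge0$, and $V=R$ initially. By Lemma 1, its conditional mean increment in a round is

$$(1-h)^L\,L(\eta-u)-\big(1-(1-h)^L\big)\le(1-h)^L(1+Lh)-1\le0 .$$

The last step uses $(1-h)^L\le e^{-Lh}$ and $1+Lh\le e^{Lh}$. So $V$ is a nonnegative supermartingale.

The maximal inequality of Ville (1939) states that such a process satisfies $\mathbb P(\sup V\ge x)\le\mathbb EV_0/x$ for $x>0$. A sampler is reported only while $r\le R-1$. If its loss is at least $\varepsilon$, then $V\ge1+\varepsilon L$ at that moment. This proves (4).

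At an almost surely finite stopping time, optional stopping gives $L\,\mathbb Eu\le\mathbb EV\le R$. ∎

**Proof of Corollary 1.** Part (a) follows from Proposition 1 and $u_k<\varepsilon$.

For (b), the bound $\|q_k-\pi_k\|\le\varepsilon$ lets us write both measures in the form $\mu=(1-\varepsilon)\nu+\varepsilon\nu'$, with the same $\nu$ and possibly different $\nu'$. Let $S$ indicate the component from which $\theta$ is drawn. Since $y$ is independent of $S$ given $\theta$, the chain rule gives

$$I(\mu,\xi)=(1-\varepsilon)I(\nu,\xi)+\varepsilon I(\nu',\xi)+\mathrm{MI}(S;y),$$

where MI denotes mutual information. The last two terms sum to a number in $[0,\varepsilon C+H(\varepsilon)]$. Hence $|I(q_k,\xi)-I(\pi_k,\xi)|\le\varepsilon C+H(\varepsilon)$ for all $\xi$. Apply this to the selected design and to any competitor. ∎

### A.4 Proof of Theorem 2

We may assume that $Q_k$ is nondecreasing. By truncation, we may also assume that the budgets are respected whatever answers the monitor receives.

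**Step 1: the models.** Fix $\alpha\in(\varepsilon,1)$ and integers $c\ge2$ and $K\ge1$. Put

$$\rho=\frac1{\alpha+c(1-\alpha)},\qquad h=\alpha\rho,\qquad\text{so that}\quad\rho=h+\frac{1-h}{c}.$$

For $n>K^2$, take the uniform prior on $\Theta=\{1,\dots,n\}$ and the outcome space $\mathcal Y=\{1,\dots,cn\}$. For a map $g:\Theta\to\mathcal Y$, define

$$p_g(y\mid\theta)=\frac{1-h}{cn}+h\,\mathbf 1\{y=g(\theta)\}.$$

Generate each outcome, real or simulated, from a flag raised with probability $h$ and an independent uniform symbol. The outcome is $g(\theta)$ if the flag is raised, and the symbol otherwise.

A constant $g$ gives an uninformative model. For injective $g$, let $\sigma$ be the first $k$ such that $y_k$ lies in the range of $g$. Then $\sigma$ is geometric with parameter $\rho$. Earlier observations leave the posterior uniform, and Bayes' formula gives

$$\pi_\sigma=(1-\alpha)\,p+\alpha\,\delta_J,\qquad J=g^{-1}(y_\sigma). \tag{6}$$

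**Step 2: what the data reveal.** Draw $g$ uniformly among injections. Given $\sigma$ and $y_1,\dots,y_\sigma$, it is uniform among the injections whose range contains $y_\sigma$ and avoids the earlier observations. This conditional law is invariant under permutations of $\Theta$. Each symbol has at most one preimage, so

$$\mathbb P\big(g(\theta)=y\mid\sigma,y_1,\dots,y_\sigma\big)\le1/n\quad\text{for all }\theta,y. \tag{7}$$

Given only $\sigma=k\le K$, the law of $(y_1,\dots,y_k)$ is invariant under permutations of $\mathcal Y$. Its entries are distinct except with probability at most $K^2/n$. Independent uniform symbols have the same two properties. The two laws are therefore within total variation distance $K^2/n$.

Define the *blind run* as the monitor run with the same coins and observations, but with altered answers. Each likelihood evaluation returns $(1-h)/(cn)$, and each simulator call returns its uniform symbol. The true run agrees with the blind run until a simulator flag is raised or a pair $(\theta,g(\theta))$ is evaluated. Call the latter a *hit*.

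Through step $\sigma$, the blind run is conditionally independent of $g$ given $\sigma$ and the observations. By (7),

$$\mathbb P(\sigma\le K,\ \text{the blind run makes a hit by step }\sigma)\le Q_K/n. \tag{8}$$

**Step 3: the blind run seldom halts.** Let $b_{k,j}$ be the probability that the blind run, fed independent uniform observations, halts at step $k$ after exactly $j$ simulator calls.

Consider the uninformative model whose constant value is uniform on $\mathcal Y$. Suppose the blind run, fed the uniform symbols of the real observations, halts at step $k\le K$ after $j$ calls. The true run then also halts, provided the first $k$ real flags and $j$ simulator flags are down and no hit occurs. The flags and the constant are independent of this blind run. Hence

$$\sum_{k\le K}\sum_jb_{k,j}(1-h)^{k+j}\le\beta+Q_K/n. \tag{9}$$

Return to the random injection. Let $E_0$ be the event that $\sigma\le K$ and the first $L\sigma$ simulator flags are down. Then

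$$\mathbb P(E_0)=\sum_{k=1}^K\rho(1-\rho)^{k-1}(1-h)^{Lk}.$$

If the blind run halts at step $k\le\sigma$ after $j$ calls, then $j\le L\sigma$, so on $E_0$ the first $j$ simulator flags are down. By the total variation bound of Step 2, the inequality $\rho\ge h$, and (9),

$$\begin{aligned}\mathbb P(E_0,\ \text{the blind run halts by step }\sigma)&\le\sum_{k\le K}\sum_jb_{k,j}(1-\rho)^{k-1}(1-h)^j+\frac{K^2}n\\&\le\frac{\beta+Q_K/n}{1-h}+\frac{K^2}n .\end{aligned} \tag{10}$$

**Step 4: the report is wrong.** Let $E$ be the part of $E_0$ on which the blind run neither halts nor makes a hit by step $\sigma$. On $E$, the true run reports at step $\sigma$ the same routine as the blind run.

Execute this routine once with true answers and once with blind answers, using the same coins. The true execution can return $J$ only if the blind execution makes a hit or returns $J$. By (7), applied to its queries and to its output,

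$$\mathbb E\big[q_\sigma(\{J\})\,\mathbf 1_E\big]\le(Q_K+1)/n .$$

By Markov's inequality, the probability that $E$ occurs and $q_\sigma(\{J\})\ge\alpha-\varepsilon$ tends to zero as $n\to\infty$. On the rest of $E$, equation (6) gives $\|q_\sigma-\pi_\sigma\|>\varepsilon$.

The supremum over models is at least the average over $g$. Combining the above with (8) and (10), and letting $n\to\infty$ and then $K\to\infty$, we find that it is at least

$$\frac{\rho(1-h)^L}{1-(1-\rho)(1-h)^L}-\frac{\beta}{1-h}.$$

Now let $c\to\infty$, so that $\rho\to0$ with $h=\alpha\rho$. The bound tends to $1/(1+\alpha L)-\beta$. Letting $\alpha\downarrow\varepsilon$ completes the proof. ∎

### A.5 Proof of Theorem 3

The refusal probability is $1-(1-h)^L\le Lh$, with $h$ as in Lemma 1. Part (a) follows from Lemma 1(iii).

For (b), Theorem 1 shows that all reported losses are below $\varepsilon$, except with probability at most $R/(1+\varepsilon L)\le\delta$.

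Call step $k$ *unlucky* if $u_{k-1}<\varepsilon$ and its first audit of order at least $m_k^*$ takes place and ends in a refusal. Earlier audits at the same step carry no information about $\theta^*$, so they do not change $\eta_k(m)$. This function is nonincreasing by Proposition 1. By part (a) and $\varepsilon\le1/2$, step $k$ is unlucky with probability at most

$$2L\cdot\frac{\delta}{4Lk^2}=\frac{\delta}{2k^2}.$$

These probabilities sum to less than $\delta$.

With probability at least $1-2\delta$, all losses are below $\varepsilon$ and no step is unlucky. On this event, a refusal at step $k$ occurs only at an order $m<m_k^*$. The order starts at one and doubles only after a refusal, so it stays below $2\max_{j\le k}m_j^*$. Halting at step $k$ requires a refusal at order $2^{R-1}$, which implies $m_k^*>2^{R-1}$. ∎
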